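# Online Resource Allocation with $k$ Customer Scenarios: The Exact Gain over $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to second order, the best competitive ratio for online resource allocation when the click-through rates and the non-stationary arrival rates follow one of $k$ known scenarios. The ratio is
$$1-\frac1e+\frac{1+o(1)}{e\log_2 k}.$$
The impossibility half holds in the model of Zhang, Qin and Chou (2024) with $k$ parameter values. It holds even if the arrival sequence is announced in advance and every click-through rate is 0 or 1. The matching policy allows arbitrary revenues, capacities and click-through rates, and is computed by linear programming.

## 1. Introduction

A platform that allocates limited inventory often has a demand forecast and a finite list of candidate models of customer behavior. If customers arrive in a stationary fashion, it can identify the right model early. Otherwise, the customers who distinguish two models may appear only after much of the inventory is sold.

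Zhang, Qin and Chou (2024) study this problem with known arrival totals and a finite parameter set $\Theta$. For large capacities, their Theorem 3.1 gives a competitive ratio (CR) of $(e-1)/(2e-1)\approx0.387$, with additive loss $\tilde O(\sqrt{n|\Theta|T})$ for $n$ resources and $T$ periods. They cite the bound $1-1/e$ of Cheung et al. (2022) as the limit of what is possible. That bound, however, relies on unknown demand. We ask how far the CR can be raised when demand is known and $\Theta$ is finite.

Section 1.1 states our contributions and Section 1.2 discusses earlier work. Section 2 develops the model, Section 3 presents the policy and the theorems, and Section 4 concludes. Complete proofs are in the appendices.

### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

A *market* has $n$ resources, $L$ customer types and a finite set $\Theta$ of *scenarios*. Resource $i$ has unit revenue $r_i>0$ and capacity $c_iT$, where $c_i>0$. The $T$ periods are divided into $m$ phases, and phase $t$ lasts $\tau_tT$ periods. Capacities and phase lengths are rounded to integers.

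Under scenario $\theta$, each customer in phase $t$ independently has type $l$ with probability $\mu_l^t(\theta)$. If offered resource $i$, this customer buys it with probability $f_i(l,\theta)$. A policy sees the type, offers at most one in-stock resource, and sees whether it is bought. The policy knows the market but not the true scenario $\theta^*$.

Let ALG be the policy's revenue, and let OPT be the best expected revenue of a policy that knows $\theta^*$. Define $\rho(k)$ as the supremum of all $\rho$ such that every market with $|\Theta|\le k$ admits policies with
$$\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{OPT}-o(T)\qquad\text{for all }\theta^*\in\Theta .$$
Here the market is fixed as $T\to\infty$.

#### 1.1.2 Main Contributions

**A Limit on Every Policy.** We construct markets showing that $\rho(k)\le1-1/e+(1+o(1))/(e\log_2k)$. Their arrival sequence is deterministic and the same in every scenario. The bound therefore applies to any guarantee of the form given by Zhang et al.

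**A Policy That Attains the Limit.** We prove the reverse inequality for all markets, with the same second-order constant. Unequal revenues and fractional click-through rates are thus no harder, to this order, than unweighted matching.

**The Size of a Hard Family.** Equivalently, the smallest number of scenarios that can hold every policy to a CR of $1-1/e+\varepsilon$ is $2^{(1+o(1))/(e\varepsilon)}$.

### 1.2 Literature Review

**Online Resource Allocation.** The ratio $1-1/e$ is optimal for online matching (Karp et al., 1990), for matching with large capacities (Kalyanasundaram and Pruhs, 2000) and for AdWords with small bids (Mehta et al., 2007). Cheung et al. (2022) attain it while learning click-through rates. The classical triangular instance with $n$ resources uses $n!$ scenarios and forces a ratio of $1-1/e+O(1/n)$ (see Feige, 2019). This gives $\rho(k)\le1-1/e+O(\log\log k/\log k)$.

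The closest work is Feng and Niazadeh (2022), who prove that $1-(1-1/K)^K$ is the optimal ratio when demand arrives in $K$ batches. A list of $k$ scenarios branches at most $k-1$ times along any history, so their result yields $\rho(k)\ge1-1/e+\Omega(1/k)$. We close the gap between these two bounds. Our hard market uses the geometric thinning of resources that underlies their ratio, but runs the stages asynchronously. It also uses the classical simulation of a biased coin by two fair bits on average (Knuth and Yao, 1976).

**Finite Classes of Inputs.** Eliáš et al. (2024) study caching, load balancing and scheduling when the input belongs to a known finite class. Measuring progress by the logarithm of the number of surviving hypotheses is the idea behind the halving algorithm (Littlestone, 1988). Tang et al. (2022) allocate according to the conditional expectation of the offline optimum and analyze each resource separately. Our analysis follows that pattern, but must reweight the conditional distribution (Remark 3.4).

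## 2. Model

### 2.1 Non-Stationary Arrivals and Unknown Click-Through Rates

We use one parameter shared by all resources, as in Sections 2.2 and 2.3 of Zhang et al. Their basic setup also allows a separate parameter for each resource. That only enlarges the set of possible inputs, so our impossibility result covers both readings.

The *signature* of $\theta$ in phase $t$ is the array $(\mu_l^t(\theta)f_i(l,\theta))_{i,l}$. Let $\mathcal F_t$ be the partition of $\Theta$ according to the signatures in phases $1,\dots,t$, with $\mathcal F_0=\{\Theta\}$. Write $\mathcal F_t(\theta)$ for the cell containing $\theta$.

### 2.2 An Upper Bound on the Optimal Revenue

Let $\pi^t_{il}\ge0$ be the probability of offering resource $i$ to type $l$ in phase $t$. The expected fraction of resource $i$ demanded in that phase is
$$y_{it}=\frac{\tau_t}{c_i}\sum_l\mu^t_l(\theta)f_i(l,\theta)\pi^t_{il}.$$
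Define
$$\mathrm{LP}(\theta)=\max_\pi\Big\{\sum_ir_ic_i\sum_ty_{it}\ :\ \sum_ty_{it}\le1\ \ \forall i,\quad\sum_i\pi^t_{il}\le1\ \ \forall l,t\Big\}.$$
Fix an optimal solution $\pi(\theta)$, with consumption $y(\theta)$.

We use the standard relation $\mathrm{OPT}=T\,\mathrm{LP}(\theta^*)+O(\sqrt T)$. In one direction, the average offer probabilities of any policy are feasible up to rounding. In the other, offering according to $\pi(\theta^*)$ loses only the $O(\sqrt T)$ fluctuations of demand.

## 3. Algorithm and Analysis

### 3.1 The Scenario Mixing Algorithm

A *mixing rule* consists of weights $q_t(\theta)\ge0$ whose sum over each cell of $\mathcal F_t$ is at most 1. Its value under $\theta^*$ is
$$V(q,\theta^*)=\sum_ir_ic_i\min\Big\{1,\ \sum_t\ \sum_{\theta\in\mathcal F_t(\theta^*)}q_t(\theta)\,y_{it}(\theta)\Big\}.$$

**Algorithm 1: Scenario Mixing.**

1. Choose $q$ to maximize $\rho\le1$ subject to $V(q,\theta)\ge\rho\,\mathrm{LP}(\theta)$ for all $\theta$. This is a linear program of polynomial size.
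2. Reserve $m\lceil\sqrt T\rceil$ units of each resource.
3. In the first $\lceil\sqrt T\rceil$ periods of phase $t$, make uniformly random offers from the reserve and estimate the signature. Among the cells of $\mathcal F_t$ inside the previously selected cell (initially $\Theta$), select the cell $v$ whose signature is nearest to the estimate.
4. For the rest of the phase, choose resource $i$ for a customer of type $l$ with probability $\sum_{\theta\in v}q_t(\theta)\pi^t_{il}(\theta)$. Offer it if unreserved stock remains.

### 3.2 Performance Guarantees

**Theorem 3.1.** *Let $N=\lfloor\log_2k\rfloor$. Then*
$$\rho(k)\le1-\frac1e+\frac1{eN}+O\Big(\frac{\sqrt{\log N}}{N^{3/2}}\Big).$$
*This holds even for markets with unit revenues, equal capacities, click-through rates in $\{0,1\}$, and a deterministic arrival sequence that does not depend on the scenario.*

**Theorem 3.2.** *In every market with $|\Theta|\le k$, Algorithm 1 satisfies*
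$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac1e+\frac{1-o(1)}{e\log_2k}\Big)\mathrm{OPT}-O(\sqrt T).$$
*The $o(1)$ term depends only on $k$. The constant in $O(\sqrt T)$ depends on the market.*

Theorem 3.2 rests on an inequality for a single resource. Call functions $y_0,\dots,y_m:\Theta\to[0,1]$ a *plan* if $\sum_ty_t\le1$. A plan may depend on the whole scenario. Given a distribution on $\Theta$, write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

**Proposition 3.3.** *For every $\delta\in(0,1)$ there are $C$ and $N_0$ such that the following holds for $N\ge N_0$. Let $P$ have full support on at most $2^N$ points, and let $\mathcal F_0,\dots,\mathcal F_m$ be successively finer partitions. There are functions $g_t\ge0$ with $\mathbb E_tg_t\le1$ such that every plan satisfies*
$$\mathbb E\min\Big\{1,\sum_t\mathbb E_t[g_ty_t]\Big\}\ge\Big(1-\frac1e+\frac{1-\delta}{eN}-\frac C{N^{3/2}}\Big)\,\mathbb E\sum_ty_t .$$

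**Remark 3.4.** Posterior sampling, which is the choice $g_t\equiv1$, does not satisfy this inequality. Suppose that at each of $k-1$ steps one scenario splits off with conditional probability $1/k$. Let $y_t$ indicate the scenario that splits off next, and let the final $y_t$ indicate the last survivor. Then $\sum_ty_t=1$, while the left side is only $1-(1-1/k)^k$.

### 3.3 Proof Sketch of Theorems 3.1 and 3.2

A hard instance with $K$ stages retires a random $1/K$ fraction of the remaining resources at each stage. Naming that fraction directly costs $\log_2K$ bits per stage. We instead let each resource learn its own fate from a shared bit string, which takes two bits on average. It then begins its next stage without waiting for the others. Thus $N$ bits support about $N/2$ stages.

For Theorem 3.2, the minimax theorem lets us assume a prior on scenarios. The usual $1-1/e$ analysis has slack whenever we allocate to a resource that the offline optimum may already have used. An adversary can avoid this slack by assigning the resource, offline, only in scenarios that are about to be ruled out.

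We give each scenario a score $\xi_t$ that measures how much information is expected to arrive before it is ruled out, and we overweight low scores. Lemma A.2 shows that these weights are feasible. Lemmas A.1 and A.3 bound the slack that the adversary can avoid per bit revealed. The same weights must serve resources at all inventory levels, and Lemma A.4 shows that this costs nothing in the second-order term.

## 4. Conclusion

A list of $k$ scenarios improves the worst-case ratio $1-1/e$ by $(1+o(1))/(e\log_2k)$. The impossibility result applies in particular when only arrival totals are known. The matching policy needs each scenario to specify the arrival schedule, and we do not determine the exact constant when the schedule is arbitrary subject to known totals.

## A. Appendix: Technical Lemmas

We work in the setting of Proposition 3.3. After inserting intermediate partitions at which $y_t=0$, we may assume that $\mathcal F_0$ is trivial and that each cell splits into at most two cells at each step. Put $\mathcal F_{m+1}=\mathcal F_m$. Define the following functions of $\theta$:
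$$p_t=\frac{P(\mathcal F_{t+1}(\theta))}{P(\mathcal F_t(\theta))},\qquad w_t=2\sqrt{p_t(1-p_t)},\qquad h_t=\frac{w_t^2}{1+w_t},$$
$$d_t=\min\Big\{8,\ \log_2\frac{|\mathcal F_t(\theta)|}{|\mathcal F_{t+1}(\theta)|}\Big\}.$$
Both $w_t$ and $h_t$ are $\mathcal F_t$-measurable, and they vanish on cells that do not split. Also $\sum_td_t\le N$ for every $\theta$. Define the scores and the function $\psi$ by
$$\xi_{m+1}=1,\qquad\xi_t=\sqrt{h_t+p_t\xi_{t+1}^2},\qquad\psi(\xi)=\tfrac12\big((2-\xi)^2-1\big).$$

The next two lemmas need checking only on a cell that splits. There we write $w,h$ for $w_t,h_t$, and $p_1,p_2$ for the conditional probabilities of the two children.

**Lemma A.1.** $\mathbb E_td_t\ge2h_t\ge w_t^2$.

*Proof.* The second inequality follows from $w\le1$. If $d_t=8$ on some child, then $\mathbb E_td_t\ge8p_1p_2=2w^2\ge2h$. Otherwise Gibbs' inequality gives $\mathbb E_td_t\ge H$, the entropy of $(p_1,p_2)$ in bits.

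Put $z=1-w^2=(p_1-p_2)^2$. The standard expansion $H=\frac1{\ln2}\sum_{i\ge1}\frac{1-z^i}{2i(2i-1)}$ and the Catalan generating function give
$$\frac H{w^2}=\sum_{j\ge0}\Big(\frac1{\ln2}\sum_{i>j}\frac1{2i(2i-1)}\Big)z^j,\qquad\frac{2h}{w^2}=\sum_{j\ge0}\frac{\binom{2j}j4^{-j}}{j+1}z^j .$$
The first three coefficients are $1,\ 0.278\ldots,\ 0.158\ldots$ in the first series and $1,\ 1/4,\ 1/8$ in the second. For $j\ge3$, the coefficient in the first series is at least $\frac1{4(j+1)\ln2}$. This exceeds $\frac5{16(j+1)}$, which bounds the coefficient in the second. Hence $H\ge2h$. ∎

**Lemma A.2.** $0\le\xi_t\le2$ *and* $\mathbb E_t\psi(\xi_t)\le0$.

*Proof.* We use backward induction. Since $h\le4(1-p_j)$, we have $\xi_t^2\le4$ on each child $j$. It remains to show that $\mathbb E_t(2-\xi_t)^2\le1$.

Let $v_j=\sqrt{h+p_j}$. On child $j$, Cauchy–Schwarz gives $v_j\xi_t\ge h+p_j\xi_{t+1}$, so
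$$0\le2-\xi_t\le\Big(2-v_j-\frac{p_j}{v_j}\Big)+\frac{p_j}{v_j}(2-\xi_{t+1}).$$
The first bracket is nonnegative exactly when $(1-v_j)^2\le1-p_j$. If $v_j\le1$, this follows from $(1-v_j)^2\le1-v_j^2$. If $v_j>1$, it follows from $v_j-1\le h/2\le w/2\le\sqrt{1-p_j}$. Minkowski's inequality on each child and the induction hypothesis now give
$$\mathbb E_t(2-\xi_t)^2\le\sum_jp_j(2-v_j)^2 .$$

Put $\bar v=\sum_jp_jv_j$ and $\nu=p_1p_2\frac{1-w}{1+w}$. Then $2h=w^2+4\nu$ and $\sum_jp_jv_j^2=1+2\nu$. The right side above equals $5+2\nu-4\bar v$, so we need $\bar v\ge1+\nu/2$.

We have
$$v_1^2v_2^2=h^2+h+\frac{w^2}4=w^2\Big(\frac54-\frac w{(1+w)^2}\Big)\ge w^2 .$$
Hence $(v_1+v_2)^2\ge1+2h+2w=(1+w)^2+4\nu\ge(1+w)^2(1+\nu)$. Since $(v_1^2-v_2^2)^2=1-w^2$, it follows that
$$1+2\nu-\bar v^2=p_1p_2(v_1-v_2)^2=\frac{\nu(1+w)^2}{(v_1+v_2)^2}\le\frac\nu{1+\nu}\le\nu-\frac{\nu^2}4 .$$
Thus $\bar v^2\ge(1+\nu/2)^2$. ∎

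For a random variable $Y\ge0$ and an $\mathcal F_t$-measurable $\beta\ge0$, define on each cell of $\mathcal F_t$
$$Q_t(Y,\beta)=\min_{\eta\ge0}\Big\{\frac{\eta^2}2+\mathbb E_t\big[Y(\beta\xi_t-\eta)^+\big]\Big\}.$$
This quantity is nondecreasing in $Y$ and in $\beta$.

**Lemma A.3.** *The following hold.*

(a) $0\le Q_t(Y,\beta)\le2\beta^2$ *and* $|Q_t(Y,\beta')-Q_t(Y,\beta)|\le2|\beta'^2-\beta^2|$.

(b) *If $y\ge0$ and $a=\mathbb E_ty$, then* $Q_t(Y+y,\beta)-Q_t(Y,\beta)\ge\beta\,\mathbb E_t[y\xi_t]-a\,\mathbb E_tY-a^2/2$.

(c) $Q_t(Y,\beta)\le\mathbb E_tQ_{t+1}(Y,\beta)+\beta^2h_t/2$.

*Proof.* (a) The expectation vanishes for $\eta\ge2\beta$. This gives the first claim and shows that the minimizer $\eta$ is at most $2\beta$. For $\beta'>\beta$, use the trial value $\eta+2(\beta'-\beta)$. The expectation does not increase, and the quadratic term increases by at most $2(\beta'^2-\beta^2)$.

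(b) Let $F(\eta)$ be the objective for $Y$, and let $z=\mathbb E_tY$. The right derivative of $F$ is at least $\eta-z$. Therefore
$$F(\eta)\ge Q_t(Y,\beta)+\tfrac12\big((\eta-z)^+\big)^2\ge Q_t(Y,\beta)+a(\eta-z)-a^2/2 .$$
Add the inequality $\mathbb E_t[y(\beta\xi_t-\eta)^+]\ge\beta\,\mathbb E_t[y\xi_t]-a\eta$ and minimize over $\eta$.

(c) Let $\eta'$ be the $\mathcal F_{t+1}$-measurable minimizer for $Q_{t+1}$, and take $\eta=(\beta^2h_t+\mathbb E_t\eta'^2)^{1/2}$. Then $\eta\ge(\beta^2h_t+p_t\eta'^2)^{1/2}$. The map $v\mapsto(\beta^2h_t+p_tv^2)^{1/2}$ is nondecreasing and 1-Lipschitz for $v\ge0$. Hence $(\beta\xi_t-\eta)^+\le(\beta\xi_{t+1}-\eta')^+$, and the claim follows. ∎

For $x\in[0,1]$ and $s\in(0,1]$, define
$$J(x,s)=\frac{x^2}{2s}\Big(1-\frac{(x-s)^2}2\Big),\qquad b(x,s)=\frac xs\sqrt{1-\frac{x^2-s^2}2},\qquad\sigma(x,s)=\frac{e^x-1}{e^s-1}.$$

**Lemma A.4.** $\partial_sJ=-b^2/2$, *and* $\partial_xJ\le b\,\xi+\sigma\psi(\xi)$ *for every real* $\xi$.

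*Proof.* The case $x=0$ is immediate, so let $x>0$. Put $\Delta=x-s$, $\Lambda=bs/x$ and $\kappa=\sigma s/x$. Differentiation gives the first claim, and also
$$\partial_xJ=\frac xs\Big(\frac{1+\Lambda^2}2-\frac34\Delta^2\Big).$$
The minimum of $b\xi+\sigma\psi(\xi)$ over $\xi$ is $b-(\sigma-b)^2/(2\sigma)$. The second claim is therefore equivalent to
$$(1-\Lambda)^2+\frac{(\kappa-\Lambda)^2}\kappa\le\frac32\Delta^2.\tag{1}$$

On $[0,1]$, the function $z\mapsto\ln\frac{e^z-1}z=\ln\int_0^1e^{zu}du$ is convex, with derivative between $1/2$ and $1/(e-1)<0.6$. So $\ln\kappa$ has the sign of $\Delta$, and $|\ln\kappa|\le0.6|\Delta|$. Consequently
$$|\kappa-1|/\sqrt\kappa\le2\sinh(0.3|\Delta|)\le0.61|\Delta|.$$

Next, $|1-\Lambda^2|=|\Delta|(x+s)/2$, which gives $|1-\Lambda|\le|\Delta|(1-|\Delta|/2)/(1+\Lambda)$. There are two cases.

- If $\Delta\ge0$, then $\kappa\ge1$ and $\Lambda\ge\Lambda^2\ge1-\Delta$.
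- If $\Delta<0$, then $\Lambda\ge1$ and $1-|\Delta|/2\le e^{-|\Delta|/2}\le\sqrt\kappa\le1$.

In both cases $|1-\Lambda|\le\frac12|\Delta|\min\{1,\sqrt\kappa\}$. The left side of (1) is thus at most $(0.25+1.11^2)\Delta^2\le1.5\Delta^2$. ∎

## B. Appendix: Omitted Proofs from Section 3

### B.1 Proof of Theorem 3.1

Let $N$ be large. Put $K=\lfloor N/2-\sqrt{N\ln N}\rfloor$ and $\gamma=1-1/K$, and fix a binary expansion $1/K=\sum_{i\ge1}\alpha_i2^{-i}$.

**Rounds.** Cut an infinite string $z$ of fair bits into consecutive *rounds*. A round ends at the first $i$ for which its $i$th bit differs from $\alpha_i$. It is a *stopping* round if $\alpha_i=1$. Rounds are independent, and each is stopping with probability $1/K$. Each bit ends the current round with probability $1/2$, independently of the past.

Let $S(z)$ be the index of the first stopping round, capped at $K$. Let $B_j(z)$ be the total length of rounds $1,\dots,j-1$. Hoeffding's inequality gives
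$$\Pr[B_K\le N]=\Pr[\mathrm{Bin}(N,\tfrac12)\ge K-1]\ge1-N^{-2}.\tag{2}$$

**The market.** Take $\Theta=\{0,1\}^N$. For each $u\in\{0,1\}^N$ there is a resource with revenue 1 and capacity $2^{-N}T$. For $0\le t\le N$ and $1\le j\le K$ there is a customer type $(t,j)$. Under $\theta$, this type buys resource $u$ with probability 1 if
$$S(u\oplus\theta)\ge j\quad\text{and}\quad B_j(u\oplus\theta)=t,$$
and with probability 0 otherwise. Here $\oplus$ is bitwise addition modulo 2. The condition involves only the first $t$ bits, so it is well defined.

Exactly $\lambda_{t,j}T$ customers of type $(t,j)$ arrive, where $\lambda_{t,j}=\Pr[S=j,\ B_j=t]$. Each type has its own phase, and the phases are ordered by increasing $t$. Customers who buy nothing fill the remaining periods. We take $T$ to be a multiple of $K2^N$, so all these counts are integers.

**Offline value.** Fix $\theta$. Let resource $u$ serve the amount
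$$2^{-N}\Pr\big[S=j,\ B_j=t\ \big|\ z_1\cdots z_N=u\oplus\theta\big]$$
of type $(t,j)$, in units of $T$. This respects capacities and uses only pairs with purchase probability 1. As $u$ varies, $u\oplus\theta$ runs through all $N$-bit strings, so the amounts sum over $u$ to $\lambda_{t,j}$. By (2),
$$\mathrm{LP}(\theta)=\sum_{t,j}\lambda_{t,j}=\Pr[B_S\le N]\ge1-N^{-2}.$$

**Online value.** Draw $\theta$ uniformly and extend it by independent fair bits. Pad each $u$ with zeros. Call $u$ a *survivor* if $S(u\oplus\theta)=K$. The expected total capacity of the survivors is $\gamma^{K-1}T$, and this bounds their expected sales.

Now consider a customer of type $(t,j)$. The history up to and including this customer's purchase depends only on the first $t$ bits of $\theta$ and on the policy's randomness. If the customer buys $u$, then round $j$ of $u\oplus\theta$ begins at bit $t+1$, and no earlier round was stopping. So $u$ fails to survive with conditional probability $1-\gamma^{K-j}$.

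For $j<K$ we have $\sum_t\lambda_{t,j}\le\gamma^{j-1}/K$. Every policy therefore satisfies, on average over $\theta$,
$$\frac{\mathbb E[\mathrm{ALG}]}T\le\gamma^{K-1}+\sum_{j=1}^{K-1}\frac{\gamma^{j-1}}K\big(1-\gamma^{K-j}\big)=1-\gamma^K .$$
Hence $\rho(k)\le(1-\gamma^K)/(1-N^{-2})$. The theorem follows from $1-\gamma^K=1-\frac1e+\frac1{2eK}+O(K^{-2})$. ∎

### B.2 Proof of Proposition 3.3

In this proof, implicit constants depend only on $\delta$, and $N$ is large in terms of $\delta$. Set
$$\epsilon=\frac{2(1-\delta)}N,\qquad s_t=1-\frac\epsilon2\sum_{u<t}d_u,\qquad g_t=1+\frac{\epsilon\,\psi(\xi_t)}{e^{s_t}-1}.$$
The variable $s_t$ is $\mathcal F_t$-measurable and lies in $[\delta,1]$. By Lemma A.2, $g_t=1+O(\epsilon)\ge0$ and $\mathbb E_tg_t\le1$.

Fix a plan and define
$$a_t=\mathbb E_ty_t,\qquad\tilde a_t=\mathbb E_t[g_ty_t]=a_t(1+O(\epsilon)),\qquad Y_t=\sum_{u<t}y_u,$$
$$R_t=\mathbb E_t\sum_{u\ge t}y_u,\qquad R'_t=R_t-a_t=\mathbb E_tR_{t+1}.$$
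The remaining inventory is given by $x_0=1$ and $x_{t+1}=(x_t-\tilde a_t)^+$. Put
$$W(x,s)=1-e^{-x}+\epsilon e^{-x}J(x,s),\qquad U_t(Y;x,s)=e^{-x}Q_t\big(Y,\epsilon b(x,s)\big).$$
The functions $J$ and $b^2$ are smooth on $[0,1]\times[\delta,1]$. By Lemma A.3(a), $U_t$ is nonnegative, is $O(\epsilon^2)$, and is $O(\epsilon^2)$-Lipschitz in $(x,s)$.

We track a potential just before and just after the allocation at step $t$:
$$\Phi_t=(1-x_t)+R_tW(x_t,s_t)+R_t^2\,U_t(Y_t;x_t,s_t),$$
$$\Phi'_t=(1-x_{t+1})+R'_tW(x_{t+1},s_t)+R_t'^2\,U_t(Y_{t+1};x_{t+1},s_t).$$
Its initial and final values are
$$\Phi_0=R_0\Big(1-\frac1e+\frac{1-\delta}{eN}\Big),\qquad\Phi_{m+1}=\min\Big\{1,\sum_t\tilde a_t\Big\}.\tag{3}$$

**Step 1: allocation.** We show that
$$\Phi'_t-\Phi_t\ge-O(\epsilon^2)\,a_t.\tag{4}$$
Drop the index $t$ where there is no ambiguity, and put
$$A=(1-R)a+\frac{a^2}2,\qquad B=\epsilon\,b(x,s)\,\mathbb E_t[y_t\xi_t]=O(\epsilon a).$$
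We have $\mathbb E_tY_t\le1-R$, $\ x-x_{t+1}\le2a$ and $R^2-R'^2\le2a$. By Lemma A.3(b) and monotonicity in $Y$, the third term of the potential changes by at least
$$R^2e^{-x}(B-A)^+-O(\epsilon^2a).\tag{5}$$

Let $G$ be the change in the first two terms. If $\tilde a\ge x$, then
$$G=x-RW(x,s)\ge x-W(x,s)\ge\frac{x^2}3-\frac{\epsilon x^2}{2\delta}\ge0,$$
and (4) follows.

Suppose instead that $\tilde a<x$. Then $G=\tilde a+(R-a)W(x-\tilde a,s)-RW(x,s)$. The part of $G$ that does not involve $J$ equals
$$(\tilde a-a)(1-e^{\tilde a-x})+e^{-x}\big(\tilde ae^{\tilde a}-e^{\tilde a}+1\big)+(1-R)e^{-x}(e^{\tilde a}-1).$$
Use $ze^z-e^z+1\ge z^2/2$ and $e^z-1\ge z$ for $z\ge0$, together with $\tilde a-a=O(\epsilon a)$. This part is then at least
$$(\tilde a-a)(1-e^{-x})+e^{-x}A-O(\epsilon A).$$
By the definition of $g_t$, the first term here equals $\epsilon e^{-x}\sigma(x,s)\,\mathbb E_t[y_t\psi(\xi_t)]$.

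Write $\hat J=e^{-x}J$. By Taylor's theorem, the rest of $G$ is
$$\epsilon\big(-a\hat J-R\tilde a\,\partial_x\hat J+O(a^2)\big)=-\epsilon a\,e^{-x}\partial_xJ+O(\epsilon A+\epsilon^2a).$$
Adding the two parts and applying Lemma A.4 gives
$$G\ge e^{-x}(A-B)-O(\epsilon A+\epsilon^2a).\tag{6}$$

If $A\ge2B$, then (6) gives $G\ge-O(\epsilon^2a)$, and (4) follows from (5). If $A<2B$, then $A=O(\epsilon a)$ and $1-R=O(\epsilon)$. The sum of the bounds (5) and (6) is then at least $-(1-R^2)B-O(\epsilon^2a)=-O(\epsilon^2a)$. This proves (4).

**Step 2: new information.** Put $D_t=R'_t\,\mathbb E_t|R_{t+1}-R'_t|$. We show that
$$\mathbb E_t\Phi_{t+1}-\Phi'_t\ge-O(\epsilon^2)D_t-O(\epsilon^3)\,\mathbb E_t[R_{t+1}d_t].\tag{7}$$
Write $x=x_{t+1}$, $s=s_t$ and $\beta=\epsilon b(x,s)$. All three are $\mathcal F_t$-measurable. By Lemma A.4 and $d_t\le8$,
$$W(x,s_{t+1})-W(x,s)=\tfrac14e^{-x}\beta^2d_t+O(\epsilon^3d_t).$$
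By $R'_t\le1$ and Lemma A.1,
$$\mathbb E_t[R_{t+1}d_t]\ge R'_t\,\mathbb E_t[R_{t+1}d_t]\ge2R_t'^2h_t-8D_t.\tag{8}$$
So, up to the errors allowed in (7), the second term of the potential gains at least $\frac12R_t'^2e^{-x}\beta^2h_t$ in conditional expectation.

In the third term, replacing $s_{t+1}$ by $s$ costs $O(\epsilon^3R_{t+1}d_t)$. The inequality $R_{t+1}^2\ge R_t'^2-2R'_t|R_{t+1}-R'_t|$ and Lemma A.3(c) give
$$\mathbb E_t\big[R_{t+1}^2U_{t+1}(Y_{t+1};x,s)\big]\ge R_t'^2U_t(Y_{t+1};x,s)-\tfrac12R_t'^2e^{-x}\beta^2h_t-O(\epsilon^2)D_t .$$
This loss cancels the gain in the second term, and the first term does not change. This proves (7).

**Step 3: summing the errors.** We have $\mathbb E\sum_ta_t=R_0$. Since $d_t$ is $\mathcal F_{t+1}$-measurable and $R_{t+1}\le\mathbb E_{t+1}Y_{m+1}$,
$$\mathbb E\sum_tR_{t+1}d_t\le\mathbb E\Big[Y_{m+1}\sum_td_t\Big]\le NR_0.\tag{9}$$

Let $\mathrm{Var}_t=\mathbb E_tR_{t+1}^2-R_t'^2$. Telescoping, with $R_{m+1}=0$, gives
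$$\mathbb E\sum_t\mathrm{Var}_t\le\mathbb E\sum_t(R_t^2-R_t'^2)\le2R_0 .$$
Each cell has at most two children, so
$$\big(\mathbb E_t|R_{t+1}-R'_t|\big)^2=w_t^2\,\mathrm{Var}_t\le2h_t\mathrm{Var}_t .$$
Put $D=\mathbb E\sum_tD_t$. Cauchy–Schwarz, (8) and (9) yield
$$D^2\le\Big(\mathbb E\sum_t2R_t'^2h_t\Big)\cdot2R_0\le2R_0(NR_0+8D).$$
Hence $D\le(16+\sqrt{2N})R_0$.

Summing (4) and (7) over $t$ now gives
$$\mathbb E\Phi_{m+1}\ge\Phi_0-O\big(\epsilon^2\sqrt N+\epsilon^3N\big)R_0=\Phi_0-O(N^{-3/2})R_0 .$$
Together with (3) and $R_0=\mathbb E\sum_ty_t$, this proves the proposition. ∎

### B.3 Proof of Theorem 3.2

Fix $\delta\in(0,1)$, let $N=\log_2k\ge N_0$, and let $\rho$ be the factor in Proposition 3.3.

Given a prior $P$ with full support, set $q_t(\theta)=g_t(\theta)P(\theta)/P(\mathcal F_t(\theta))$. This is a mixing rule. Apply the proposition to the plan $(y_{it})_t$ of each resource, with $y_{i0}=0$, and sum with weights $r_ic_i$. We obtain
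$$\mathbb E_{\theta\sim P}\big[V(q,\theta)-\rho\,\mathrm{LP}(\theta)\big]\ge0 .$$
By continuity, the maximum of the left side over $q$ is nonnegative for every prior. The expression is linear in $P$, and it is continuous and concave in $q$ on a compact convex set. The minimax theorem therefore gives one rule $q$ with $V(q,\theta)\ge\rho\,\mathrm{LP}(\theta)$ for all $\theta$. The rule chosen by Algorithm 1 is at least as good.

It remains to pass from $V$ to actual revenue. The reserve covers all exploratory sales. In an exploration period of phase $t$, a customer of type $l$ buys resource $i$ with probability $\mu_l^t(\theta^*)f_i(l,\theta^*)/n$. Distinct signatures in a fixed market are a positive distance apart. By Hoeffding's inequality, all selected cells are correct except with probability $e^{-\Omega(\sqrt T)}$.

Up to that event, the algorithm agrees with the process that always uses the correct cells. All scenarios in a cell of $\mathcal F_t$ have the same signature in phase $t$. So in that process, the demand for resource $i$ outside exploration, counted as if stock were unlimited, is a sum of independent Bernoulli variables with mean
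$$c_iT\sum_t\ \sum_{\theta\in\mathcal F_t(\theta^*)}q_t(\theta)y_{it}(\theta)-O(\sqrt T).$$
Its standard deviation is at most $\sqrt T$. The corresponding sales equal the minimum of this demand and the unreserved stock, which is $c_iT-O(\sqrt T)$. Therefore
$$\mathbb E[\mathrm{ALG}]\ge T\,V(q,\theta^*)-O(\sqrt T)\ge\rho\,\mathrm{OPT}-O(\sqrt T).$$
Since $\delta$ was arbitrary and Algorithm 1 does not depend on it, the theorem follows. ∎
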